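\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{question}{Question}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand*\lon{\mskip1mu{:}\mskip1mu}

\title{Inference rules for four random variables that follow from\\
unconditional inequalities: a complete description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which conditional independence inference rules for four
finite-valued random variables follow from unconditional linear information
inequalities. They are exactly the rules that follow from the Shannon and
Zhang--Yeung inequalities, and five explicit rules generate them over the
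Shannon ones. For any other rule, the premises can be made arbitrarily small
while the conclusion is arbitrarily large. We also prove that every
non-Shannon-type inequality in four variables contains, with positive
coefficients, all three correction terms of some Zhang--Yeung inequality.
\end{abstract}

\section{Introduction}

Kaced and Romashchenko~\cite{KR12} examined the implication
\begin{equation}\label{KR}
I(A\lon B|C)=I(A\lon B|D)=H(C|AB)=I(C\lon D|A)=I(C\lon D|B)=I(A\lon B)=0
\ \Ra\ I(C\lon D)=0 .
\end{equation}
Throughout, all random variables take finitely many values and logarithms are
binary. An \emph{inference rule} is a statement $F=0\Ra G=0$, where $F$ and $G$
are sums of quantities $I(U\lon V|W)$ with $U,V,W\subseteq\{A,B,C,D\}$. The sets
may overlap, so conditional entropies are included. An \emph{unconditional
version} of the rule is an inequality $G\le\kappa F$ that holds for all
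distributions. Rule~\eqref{KR} is true, but an example with lines and parabolas
over a finite field shows that it has no unconditional version~\cite{KR12}.

\begin{question}
Which inference rules have an unconditional version?
\end{question}

Even for four variables the unconditional inequalities are not known, and no
finite list implies them all~\cite{Matus07}. We show that for four variables the
question nevertheless has a finite answer. Write
$$
\square=I(C\lon D|A)+I(C\lon D|B)+I(A\lon B)-I(C\lon D),\qquad
\Delta=I(C\lon D|A)+I(A\lon C|D)+I(A\lon D|C).
$$
The Ingleton inequality $\square\ge0$ is false for entropies, and the
Zhang--Yeung inequality $\square+\Delta\ge0$ is true~\cite{ZY98}. Permuting the
variables gives six Ingleton inequalities and twelve Zhang--Yeung inequalities.

We regard information quantities as linear functions on the space
$\mathbb{R}^{15}$ of entropy vectors. A \emph{polymatroid} is a vector on which
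all $I(U\lon V|W)$ are non-negative. A linear inequality or an inference rule is
of \emph{Shannon type} if it holds for all polymatroids.

\begin{theo}\label{rules}
For an inference rule $F=0\Ra G=0$ on four variables, the following are
equivalent.
\begin{itemize}
\item[(a)] The rule has an unconditional version.
\item[(b)] For some $\delta>0$, the quantity $G$ is bounded on the set of all
distributions with $F\le\delta$.
\item[(c)] The rule holds for every polymatroid that satisfies the Zhang--Yeung
inequalities.
\item[(d)] The rule is obtained by chaining Shannon-type rules and the following
five rules, with the variables permuted arbitrarily:
$$
\begin{array}{lcl}
\Delta=I(A\lon B)=I(C\lon D|B)=0 &\Ra& I(C\lon D)=0,\\
\Delta=I(A\lon B)=I(B\lon C|D)=0 &\Ra& I(B\lon C)=0,\\
\Delta=I(A\lon B|C)=I(C\lon D|B)=0 &\Ra& I(A\lon C|B)=0,\\
\Delta=I(A\lon B|C)=I(B\lon C|D)=0 &\Ra& I(B\lon C|A)=0,\\
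\Delta=I(A\lon B|C)=I(C\lon D|AB)=0 &\Ra& I(A\lon C|BD)=0.
\end{array}
$$
\end{itemize}
\end{theo}

So the other non-Shannon-type inequalities, known or unknown, give an
unconditional version of no further rule on four variables. Behind this is a
property that they all share.

\begin{theo}\label{shape}
Let a linear inequality hold for the entropies of all quadruples of random
variables, and suppose that it is not of Shannon type. After a permutation of
the variables and multiplication by a positive constant, it has the form
$$
\square+\lambda\Delta+\Sigma\ge0 ,
$$
where $\lambda>0$ and $\Sigma\ge0$ is a Shannon-type inequality.
\end{theo}

Both theorems come from the four examples of the next section.

\section{Examples}

A vector is \emph{almost entropic} if it is a limit of entropy vectors. Such
vectors satisfy all unconditional linear inequalities. We use three known facts.
\begin{itemize}
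\item[(F1)] The almost entropic vectors form a convex cone~\cite{ZY97}.
\item[(F2)] A polymatroid on four elements that satisfies the six Ingleton
inequalities is almost entropic~\cite{MS95,HRSV}.
\item[(F3)] If $h$ is almost entropic on a ground set $E$, then so is
$U\mapsto h(U)-\sum_{i\in U}\bigl(h(E)-h(E\setminus i)\bigr)$,
see~\cite{MC16}. This operation sets the four \emph{private entropies}
$H(A|BCD),\dots,H(D|ABC)$ to zero. It preserves $I(U\lon V|W)$ for disjoint
$U,V,W$.
\end{itemize}

\paragraph{Coordinates.}
We use the basis of~\cite{MS95,MC16}. The fourteen \emph{coordinates} are the ten
quantities in the table and the four private entropies. To each coordinate $x$
we attach a quadruple $(A,B,C,D)$, whose entropy vector is denoted by $r_x$.
Here $\alpha,\beta,\gamma$ are independent uniform elements of $\mathbb{F}_2$.
$$
\begin{array}{ll@{\qquad\qquad}ll}
a_1=I(C\lon D|A) & (0,\alpha,\alpha,\alpha) &
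b_1=I(C\lon D|B) & (\alpha,0,\alpha,\alpha)\\
a_2=I(A\lon C|D) & (\alpha,0,\alpha,0) &
b_2=I(B\lon C|D) & (0,\alpha,\alpha,0)\\
a_3=I(A\lon D|C) & (\alpha,0,0,\alpha) &
b_3=I(B\lon D|C) & (0,\alpha,0,\alpha)\\
c=I(A\lon B|C) & (\alpha,\beta,\alpha+\beta,0) &
d=I(A\lon B|D) & (\alpha,\beta,0,\alpha+\beta)\\
e=I(A\lon B) & (\alpha,\alpha,\alpha,\alpha) &
f=I(C\lon D|AB) & (\alpha,\beta,\gamma,\alpha+\beta+\gamma)
\end{array}
$$
To $H(A|BCD)$ we attach $(\alpha,0,0,0)$, and similarly for the other private
entropies. Let $v$ be the V\'amos polymatroid. It equals $2$ on singletons, $3$
on all pairs except $AB$, and $4$ on all other non-empty sets.

By inspection, $x(r_x)=1$, while $\square$ and all other coordinates vanish on
$r_x$. All coordinates vanish on $v$, and $\square(v)=-1$. Hence every
$h\in\mathbb{R}^{15}$ satisfies
\begin{equation}\label{basis}
h=-\square(h)\,v+\sum_x x(h)\,r_x .
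\end{equation}
We also need the following standard identities, which are checked by expanding
both sides into entropies:
\begin{equation}\label{masks}
\begin{array}{rclcl}
\square&=&a_1+b_1+e-I(C\lon D)&=&a_1+b_2+e-I(B\lon C)\\
&=&a_2+b_1+c-I(A\lon C|B)&=&a_1+b_2+c-I(B\lon C|A)\\
&=&a_2+c+f-I(A\lon C|BD)&=&c+d+f-I(A\lon B|CD).
\end{array}
\end{equation}

Two of the Zhang--Yeung inequalities read $\square+a_1+a_2+a_3\ge0$ and
$\square+b_1+b_2+b_3\ge0$. So if $\square=-1$, then some $a_i$ and some $b_j$
are at least $1/3$. It turns out that all the remaining coordinates can be
negligible.

\begin{prop}
For all $i,j\in\{1,2,3\}$ and every $\delta>0$, there is an almost entropic
vector $h$ such that $\square(h)=-1$ and $x(h)\le\delta$ for every coordinate
$x$ other than $a_i$ and $b_j$.
\end{prop}

Exchanging $A$ and $B$ exchanges each $a_k$ with $b_k$. Exchanging $C$ and $D$
exchanges the indices $2$ and $3$, and $c$ with $d$. Both preserve $\square$. It
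therefore suffices to treat $(i,j)=(2,2),(1,1),(2,1),(2,3)$. We give one example
for each case. In the last three we ignore $e$ for the moment.

\paragraph{A triple of labels.}
By Behrend's theorem~\cite{Behrend}, for large odd $M$ there is a subset $R$ of
$\{1,\dots,(M-1)/2\}$ of size $m=M^{1-o(1)}$ with no three-term arithmetic
progression. Thus, for elements of $R$, the equation $\rho_1+\rho_2=2\rho$ in
$\mathbb{Z}_M$ forces $\rho_1=\rho_2=\rho$. Choose $Z\in\mathbb{Z}_M$ and
$\rho\in R$ uniformly and independently, and put
$$
X=Z+\rho,\qquad Y=Z-\rho,\qquad S=X-R,\qquad T=Y+R .
$$
Each of $X,Y,Z$ is uniform on $\mathbb{Z}_M$, and any two determine the third.
Given any one of them, the triple is uniform on $m$ values. Consequently
$$
I(X\lon Y)=I(X\lon Z)=I(Y\lon Z)=\eps:=\log(M/m)=o(\log m),\qquad
I(X\lon Y|Z)=I(Y\lon Z|X)=\log m .
$$
The sets $S$ and $T$ have $m$ elements each. Since $X-\rho_1=Y+\rho_2$ means
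$\rho_1+\rho_2=2\rho$, we have
\begin{equation}\label{unique}
S\cap T=\{Z\}.
\end{equation}
No non-zero shift $s$ preserves $R$, for otherwise $R$ would contain
$\rho-s,\rho,\rho+s$. So $S$ determines $X$, and $T$ determines $Y$.

\paragraph{Example 1: $a_2$ and $b_2$ are free.}
Let $N=2m^2$, so that $N\ge M$ for large $M$. Independently of the labels,
choose a uniformly random injection $\varphi\colon\mathbb{Z}_M\to\{1,\dots,N\}$.
Put
$$
A=\varphi(S),\qquad B=\varphi(T),\qquad C=\varphi,\qquad D=\varphi(Z),
$$
where $A$ and $B$ are unordered sets.

Given $C$, the variables $A,B,D$ are one-to-one functions of $X,Y,Z$
respectively. Hence $a_3=b_3=c=\eps$ and $I(A\lon B|CD)=\log m$. Since $D\in A$,
we have $\log m\ge H(D|A)\ge H(D|AC)=\log m$. So $a_1=0$, and likewise $b_1=0$.
By~\eqref{unique}, $A\cap B=\{D\}$, so $f=0$.

Given $D$, the sets $A\setminus\{D\}$ and $B\setminus\{D\}$ form a uniformly
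random pair of disjoint $(m-1)$-subsets of an $(N-1)$-set. Thus
$d=\log(1/\theta)$, where $\theta$ is the probability that two independent
uniform $(m-1)$-subsets are disjoint. The union bound gives
$\theta\ge1-(m-1)^2/(N-1)\ge1/2$, so $d\le1$. Finally,
$H(A)=H(A|D)+\log(N/m)$, the same holds for $B$, and $H(AB)=H(AB|D)+\log N$.
Therefore $e=d+\log(N/m^2)\le2$.

\paragraph{Example 2: $a_1$ and $b_1$ are free.}
Let $W$ be a uniformly random binary string indexed by $\mathbb{Z}_M$ and
independent of the labels. Let $W'$ be $W$ with the bit in position $Z$ flipped.
Then $W'$ is also independent of the labels. Writing $\overline S$ for the
complement of $S$, put
$$
A=(X,W|_{\overline S}),\qquad B=(Y,W|_{\overline T}),\qquad C=W,\qquad D=W'.
$$
The strings $W$ and $W'$ agree on $\overline S$ and on $\overline T$. So, given
$C$, the variables $A,B,D$ are one-to-one functions of $X,Y,Z$ respectively, and
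given $D$ the same is true of $A,B,C$. Hence
$$
a_2=a_3=b_2=b_3=c=d=\eps,\qquad I(A\lon B|CD)=\log m .
$$
By~\eqref{unique}, the pair $(A,B)$ determines all bits of $W$ except $W_Z$, so
$f\le1$.

\paragraph{Example 3: $a_2$ and $b_1$ are free.}
With the same $W$ and $W'$, put
\begin{equation}\label{third}
A=W',\qquad B=(Y,W|_T),\qquad C=W,\qquad D=(X,W|_{\overline S}).
\end{equation}
Given $C$, the variables $D,B,A$ are one-to-one functions of $X,Y,Z$
respectively. Given $A$, the variables $D,C$ are one-to-one functions of $X,Z$.
Hence
\begin{equation}\label{values}
a_1=a_3=I(X\lon Z),\quad c=I(Y\lon Z),\quad b_3=I(X\lon Y),\quad
I(A\lon B|CD)=I(Y\lon Z|X)=\log m .
\end{equation}
In particular $a_1=a_3=c=b_3=\eps$.

By~\eqref{unique} we have $T\setminus\{Z\}\subseteq\overline S$. So $B$ is a
function of $D$, $Y$ and $W_Z$, and $H(B|D)\le\log m+1$. On the other hand,
$(C,D)$ is a function of $(W,X)$, and $(A,D)$ is a function of $(W',X)$. So both
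$H(B|CD)$ and $H(B|AD)$ are at least $H(Y|X)=\log m$. It follows that $b_2\le1$
and $d\le1$. Finally, comparing $W'$ with $W|_T$ reveals $Z$. So $(A,B)$
determines $C$, and $f=0$.

\paragraph{Example 4: $a_2$ and $b_3$ are free.}
We keep formula~\eqref{third} and change the labels. Let $M=2m-1$, and let
$(S,T)$ be a uniformly random pair of $m$-subsets of $\mathbb{Z}_M$ with exactly
one common element $Z$. Put $X=S$ and $Y=T$. Note that
$\overline S=T\setminus\{Z\}$.

Again~\eqref{unique} holds, any two of $X,Y,Z$ determine the third, and
$H(Y|X)=\log m$. So the proofs of~\eqref{values}, of $b_2,d\le1$ and of $f=0$
apply unchanged. Now $I(X\lon Z)=I(Y\lon Z)=\log(M/m)<1$, which gives
$a_1=a_3=c<1$. Moreover, $D$ is now a function of $(B,Z)$, and $Z$ is
independent of $C$ given $B$. Hence $b_1=0$.

\paragraph{Informal explanations:}
To someone who knows $C$, the other three variables are just the labels. The
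last identity in~\eqref{masks} turns their dependence into a violation of the
Ingleton inequality by about $\log m$ bits. The random object $\varphi$ or $W$
serves as a mask. Its entropy is exponentially larger than the violation, but it
is shared so that it contributes substantially only to the two free coordinates
and, in Examples 2--4, to $e$.

\paragraph{Removing $I(A\lon B)$.}
The following lemma moves $e$ into the free coordinates.

\begin{lemma}
Let $h$ be the entropy vector of a distribution with rational probabilities.
Split the variables into two non-empty groups $P$ and $Q$. Suppose that
$0\le t\le I(p\lon q)$ for all $p\in P$ and $q\in Q$. Put $h'(U)=h(U)+t$ if $U$
meets both groups, and $h'(U)=h(U)$ otherwise. Then $h'$ is almost entropic.
\end{lemma}

\begin{proof}
Let $n$ be a large multiple of the common denominator of the probabilities. Let
$\xi$ be a uniformly random tuple of strings of length $n$, one for each
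variable, whose joint empirical distribution is the given one. For each set $U$
of variables, $\xi_U$ is uniform on a type class $\mathcal{T}_U$. This class is a
single orbit of the group permuting the $n$ positions, and
$\log|\mathcal{T}_U|=nh(U)+O(\log n)$.

Take $L=\lceil2^{nt}\rceil$ permutations $\pi_1,\dots,\pi_L$ of the positions,
and an index $K$ that is uniform in $\{1,\dots,L\}$ and independent of $\xi$.
Put $\eta_p=\pi_K\xi_p$ for $p\in P$, and $\eta_q=\xi_q$ for $q\in Q$. If $U$
lies inside one group, then $\eta_U$ has the same distribution as $\xi_U$. If
$U$ contains some $p\in P$ and some $q\in Q$, then
$$
H(\eta_U)=H(\xi_U)+\log L-H(K|\eta_U),\qquad
0\le H(K|\eta_U)\le H(K|\eta_p\eta_q).
$$
Given $(\eta_p,\eta_q)$, the index $K$ is one of those $k$ for which
$(\pi_k^{-1}\eta_p,\eta_q)\in\mathcal{T}_{pq}$. Choose the permutations
uniformly and independently. Then each $k\ne K$ has this property with
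probability
$$
\frac{|\mathcal{T}_{pq}|}{|\mathcal{T}_p|\,|\mathcal{T}_q|}
=2^{-nI(p\lon q)+O(\log n)} .
$$
So the expected number of such indices is $n^{O(1)}$. By Jensen's inequality,
the average of $H(K|\eta_p\eta_q)$ over the permutations is $O(\log n)$. Fix
permutations for which the sum of these entropies over all pairs $(p,q)$ is
$O(\log n)$. Then $H(\eta_U)=nh'(U)+O(\log n)$ for all $U$, and (F1) applies.
\end{proof}

\begin{proof}[Proof of the Proposition]
In each example, all coordinates in the table are $o(\log m)$, except for the
two free ones and, in Examples 2--4, $e$. Also $I(A\lon B|CD)=\log m$. By the
last identity in~\eqref{masks}, $\square=-(1-o(1))\log m$.

When $\square\le0$, the first two identities in~\eqref{masks} and their
symmetric forms show that $e$ is the smallest of the six pairwise mutual
informations. So the Lemma applies with $t=e$ to any splitting.
\begin{itemize}
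\item In Examples 2 and 3 take $P=\{B\}$. The entropy vector changes by
$t\,(r_{b_1}+r_{H(B|ACD)}-r_e)$.
\item In Example 4 take $P=\{A,C\}$. The entropy vector changes by
$t\,(r_{a_2}+r_{b_3}-r_e)$.
\end{itemize}
In both cases $e$ becomes zero and $\square$ is unchanged. Only free coordinates
and a private entropy increase. Now, in all four examples, remove the private
entropies by (F3), divide by $-\square$, and take $m$ large.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{shape}]
Let $\ell\ge0$ be the inequality, and let $g$ be a polymatroid with
$\ell(g)<0$. By (F2), $g$ violates an Ingleton inequality. Rename the variables
so that $\square(g)<0$. All coefficients in the expansion~\eqref{basis} of $g$
are then non-negative. Since each $r_x$ is an entropy vector,
$\lambda_x:=\ell(r_x)\ge0$. Hence $\ell(v)<0$, and we may assume $\ell(v)=-1$.
By~\eqref{basis},
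$$
\ell=\square+\sum_x\lambda_x\,x .
$$
Suppose that $\lambda_{a_i}=\lambda_{b_j}=0$ for some $i$ and $j$. The vector
$h$ from the Proposition then satisfies $\ell(h)\le-1+\delta\sum_x\lambda_x$,
which is negative for small $\delta$. This is impossible. So either all
$\lambda_{a_i}$ or all $\lambda_{b_j}$ are positive. Exchanging $A$ and $B$ if
necessary, assume the former, and take $\lambda=\min_i\lambda_{a_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rules}]
The implication (a)$\Ra$(b) is clear.

\smallskip\noindent(b)$\Ra$(c).
Let $g$ be a polymatroid that satisfies the Zhang--Yeung inequalities and has
$F(g)=0<G(g)$. It suffices to find almost entropic vectors with $G>0$ and $F/G$
arbitrarily small. Indeed, rescaling them by (F1) and approximating them by
entropy vectors gives distributions with $F$ arbitrarily small and $G$
arbitrarily large.

If $g$ is almost entropic, we take $g$ itself. Otherwise, by (F2), we may assume
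that $\square(g)<0$. Both $F$ and $G$ are non-negative on $v$ and on every
$r_x$. So~\eqref{basis} gives $F(v)=0$, and $F(r_x)=0$ whenever $x(g)>0$. If
$G(r_x)>0$ for one of these $x$, we take $r_x$.

In the remaining case $G(v)>0$. By the Zhang--Yeung inequalities, $a_i(g)>0$ and
$b_j(g)>0$ for some $i$ and $j$. Thus $F(r_{a_i})=F(r_{b_j})=0$. For the vector
$h$ from the Proposition, \eqref{basis} now gives
$$
F(h)\le\delta\sum_xF(r_x),\qquad G(h)\ge G(v)>0,
$$
and $\delta$ is arbitrary.

\smallskip\noindent(c)$\Ra$(d).
Call a quantity \emph{elementary} if it is a private entropy, or has the form
$I(p\lon q|U)$ with distinct single variables $p,q\notin U$. By the chain rule,
$F$ and $G$ are sums of elementary quantities. Let $\mathcal{M}$ be the set of
elementary quantities whose vanishing can be derived from $F=0$ as in~(d).

The set $\mathcal{M}$ is closed under Shannon-type rules. So each elementary
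quantity outside $\mathcal{M}$ is positive on some polymatroid on which
$\mathcal{M}$ vanishes. Summing these polymatroids, we get a polymatroid $g$ on
which the vanishing elementary quantities are exactly those in $\mathcal{M}$. We
shall find a polymatroid $g'$ with the same property that also satisfies the
Zhang--Yeung inequalities. Then $F(g')=0$, so $G(g')=0$ by~(c), and all
elementary terms of $G$ lie in $\mathcal{M}$, as required.

If $g$ satisfies the six Ingleton inequalities, take $g'=g$. Otherwise assume
$s:=-\square(g)>0$. By~\eqref{basis}, $\mathcal{M}$ vanishes on $v$. The
fourteen elementary quantities that are not coordinates all equal $1$ on $v$, so
$\mathcal{M}$ consists of coordinates.

Suppose first that $\mathcal{M}$ omits some $a_i$ and some $b_j$. Take
$g'=g+s(r_{a_i}+r_{b_j})$. It satisfies the two Zhang--Yeung inequalities built
on $\square$. The other five Ingleton inequalities hold for $v$ and for all
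$r_x$, hence for $g'$, and they imply the other ten Zhang--Yeung inequalities.

Otherwise we may assume that $a_1,a_2,a_3\in\mathcal{M}$. The conclusions of the
five rules are not coordinates, so they are not in $\mathcal{M}$. Applying these
rules, also with $C$ and $D$ exchanged, we see that $\mathcal{M}$ contains none
of the pairs
$$
\{e,b_1\},\ \{e,b_2\},\ \{e,b_3\},\ \{c,b_1\},\ \{d,b_1\},\
\{c,b_2\},\ \{d,b_3\},\ \{c,f\},\ \{d,f\}.
$$
Hence $\mathcal{M}\cap\{b_1,b_2,b_3,c,d,e,f\}$ lies in one of the five sets
below. Next to each set we give a polymatroid $w$, or a quadruple whose entropy
vector is $w$.
$$
\begin{array}{l@{\qquad}l}
\{b_1,b_2,b_3,f\} & (\alpha,\alpha,0,0)\\
\{e,f\} & (\alpha,\,(\alpha+\beta,\alpha+\gamma),\,\beta,\,\gamma)\\
\{c,d,e\} & (0,\beta+\gamma,\beta,\gamma)\\
\{c,b_3\} & v\text{ with $A$ and $D$ exchanged}\\
\{d,b_2\} & v\text{ with $A$ and $C$ exchanged}
\end{array}
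$$
In each line $\square(w)=1$, while the listed coordinates, $a_1,a_2,a_3$ and the
private entropies vanish on $w$. Take $g'=g+sw$. Then $\square(g')=0$, so
by~\eqref{basis} $g'$ is a non-negative combination of the entropy vectors
$r_x$. In particular it satisfies the Zhang--Yeung inequalities.

\smallskip\noindent(d)$\Ra$(a).
The cone of polymatroids has finitely many extreme rays. For a Shannon-type
rule, $G$ vanishes on each ray on which $F$ vanishes, so $G\le\kappa F$ for a
large enough $\kappa$. Unconditional versions of the five rules are obtained by
substituting the first five identities of~\eqref{masks} into
$\square+\Delta\ge0$. Finally, a chain of rules that have unconditional versions
has one too, by successive substitution.
\end{proof}

\section{Historical comments and motivation}

The true inference rules for conditional independence among four variables were
found by Mat\'u\v{s} and Studen\'y in a series of papers that begins
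with~\cite{MS95} and ends with~\cite{Matus99}. Studen\'y~\cite{Studeny21}
rederived them from ten conditional Ingleton inequalities. Whether a conditional
inequality must come from an unconditional one was asked in~\cite{MMRV}. The
same question appears in database theory as the passage from exact to
approximate implication~\cite{KS22}.

Earlier answers dealt with particular sets of premises. Kaced and
Romashchenko~\cite{KR11,KR12,KR13} found the first conditional inequalities and
rules that have no unconditional version. Boege~\cite{Boege} completed the proof
that five of Studen\'y's ten inequalities, each with two premises, have none.
Such results do not carry over to larger sets of premises, since every new
premise brings a new Lagrange multiplier. In the positive direction, the rules
obtainable by the method of Zhang and Yeung were studied in~\cite{BBS}.
Theorem~\ref{rules} shows that on four variables no other unconditional
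inequality adds to them.

The Proposition also applies when the conclusion is not an independence
statement. For example, Linden and Winter~\cite{LW05} proved, even for von
Neumann entropy, that $a_2=a_3=b_1=0$ implies $I(A\lon CD)\le I(A\lon B)$. Here
$I(A\lon B)-I(A\lon CD)=\square-a_2-a_3-b_1$. So the case $(i,j)=(1,2)$ shows
that no Lagrange multipliers make their inequality unconditional, already for
classical random variables.

Several ingredients of our examples are borrowed. The triple $(X,Y,Z)$ is the
construction of Ruzsa and Szemer\'edi~\cite{RS78}. Uniquely intersecting sets
are familiar from communication complexity~\cite{Razborov}, and the pair
$(W,W')$ from private information retrieval~\cite{CGKS}. Ruzsa--Szemer\'edi
graphs were recently used in~\cite{RSsemi} to show that the almost entropic cone
is not semialgebraic. Example~2 lies in the part of the cone that was singled
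out for that problem in~\cite{GMM}, and we claim no priority for it. In the
Lemma, type classes are used as in~\cite{CY02}. When one group is a single
variable, the Lemma plays the role of the hashing argument of~\cite{KR13} and of
a related construction in~\cite{MC16}.

Condition~(b) asks for an error bound that does not depend on the total entropy.
Some rules that fail~(b) still hold with an error term that grows with
$H(ABCD)$, and hence hold for almost entropic vectors~\cite{KR13,MR26,Csirmaz26}.
Our examples violate the Ingleton inequality by a vanishing fraction of
$H(ABCD)$, so they do not classify the rules with this weaker property. In
particular, we do not settle whether $c=b_3=0$, or $a_3=b_3=0$, implies
$\square\ge0$ for almost entropic vectors (see~\cite{Boege}).

\end{document}
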